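\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,parskip,enumitem}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\title[The price of model double robustness]{The price of model double robustness for multiplicative shift interventions with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiplicative shift intervention of Wen, Marcus and Young multiplies the probability of going untreated by $\delta\in(0,1)$ whenever treatment is indicated. Its g-formula can be estimated consistently if either the treatment models or the outcome models are correct. We determine the worst-case cost of relying on the outcome models. We assume that the true cumulative weights never exceed a constant $B>1$, so that a known treatment process gives error $\sqrt{B/n}$ for any number $J$ of intervals. Suppose instead that the treatment process is otherwise unrestricted and that a pooled logistic outcome model, with fixed dimension and bounded regressors and coefficients, is correct. In the worst case over regressors, a small fixed error then requires
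$\exp\{\tfrac12\delta(1-\delta)\log(1/\delta)J^2+O(J^{3/2})\}$
individuals, and this many suffice. If nobody is treated more than $m$ times while indicated, the minimax rate over all $J$ is $n^{-1/2}$ for $m=1$, $(\log n/n)^{1/2}$ for $m=2$ and $n^{-1/m}$ for $m\ge3$. With no limit on $m$, any fixed lower bound $\varepsilon<1$ on the propensity scores still leaves a sample size exponential in $J$. We give a doubly robust estimator that attains these bounds and keeps the root-$n$ rate when a prespecified working treatment process is correct.

\noindent\textbf{keywords}: Causal inference, Double robustness, Minimax lower bound, Positivity, Stochastic treatment strategies
\end{abstract}

\maketitle

\section{Introduction}

Under exchangeability, consistency and positivity, survival under a sustained treatment strategy is given by the g-formula of Robins (1986) \cite{Robins1986}. Strategies that only perturb the observed treatment process, such as the odds shift of Kennedy (2019) \cite{Kennedy2019}, are attractive when treatment is rare, because their inverse probability weights can remain moderate.

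Wen, Marcus and Young (2023) \cite{Wen2023} introduced the \textsl{multiplicative shift} to study uptake of HIV pre-exposure prophylaxis (PrEP). They showed that estimators based on its efficient influence function (EIF) are $J+1$ model multiply robust over $J$ intervals, extending results for strategies that do not depend on the observed treatment process \cite{Bang2005,Molina2017}. Stronger sequential forms of robustness are available for related strategies \cite{Luedtke2017,Diaz2023}. Each of these guarantees covers the case in which all outcome models are correct and all treatment models are wrong. They are statements about a fixed law and a fixed $J$, and do not say how large a sample this case needs.

In this paper we answer that question when the true cumulative weights are bounded by a constant $B>1$, which may be arbitrarily close to one. The nonparametric efficiency bound is then at most $4B$ for every $J$. We show that, in the worst case over treatment processes and bounded regressors, the logarithm of the required sample size is nevertheless quadratic in $J$, and we find its leading constant. We also find the exact minimax rate when each individual is treated at most $m$ times while indicated. The lower bounds hold for every estimator, already with a two-parameter logistic outcome model. The upper bounds are attained by a doubly robust estimator.

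The closest earlier results concern off-policy evaluation in reinforcement learning. Wang et al.\ (2021) \cite{Wang2021}, Foster et al.\ (2022) \cite{Foster2022} and Jia et al.\ (2024) \cite{Jia2024} showed that a correct outcome model and good coverage do not ensure a polynomial sample size. Jia et al.\ obtained a bound exponential in the horizon for complete trajectories. They traced it to poor coverage after merging the states that the outcome model cannot distinguish, and our constructions use this idea. The coverage conditions in these papers concern the marginal distribution of states or regressors and do not bound the cumulative weights. Tkachuk et al.\ \cite{Tkachuk2025} obtained a polynomial bound under a coverage condition of the same kind, assuming a known treatment process and a linear model that is correct for every strategy. We know of no published superexponential bound under bounded cumulative weights, and of no published minimax rates for the multiplicative shift.

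We also borrow three tools. Hiding a variable in an irregular propensity score follows Robins and Ritov (1997) \cite{RobinsRitov1997}. Sequential balancing of outcome regressors is used by Viviano and Bradic \cite{Viviano2021} and by Li and Jiang \cite{Li2026}. The pseudo-outcome in Appendix A is the return of Peng and Williams (1996) \cite{Peng1996}, whose link with mixtures of policies is studied in \cite{Kozuno2021}.

\section{Observed data structure}

We observe $n$ independent copies of $O=(L_0,A_0,Y_1,\ldots,L_{J-1},A_{J-1},Y_J)$. Here $L_j$ is a vector of discrete or continuous covariates, $A_j$ is a binary treatment and $Y_j$ indicates survival, with $Y_0=1$. There is no censoring. Let $H_j$ be the history preceding $A_j$, and let $\pi_j=\Pr(A_j=1\mid H_j)$. A binary component $L_j^*$ of $L_j$ marks an indication for treatment. We call interval $j$ a \textsl{visit} if $Y_jL_j^*=1$. Sample averages are denoted by $\Pn$.

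\section{Intervention treatment distribution and the generalized g-formula}

Fix $\delta\in(0,1)$ and put $\eta=1-\delta$ and $\eta_j=\eta Y_jL_j^*$. The multiplicative shift treats with probability $\eta_j+(1-\eta_j)\pi_j$. Equivalently, at each visit it forces treatment with probability $\eta$ and otherwise leaves treatment alone. Its generalized g-formula is $\psi=E(T_0)$, where $T_J=Y_J$ and
\begin{equation}\label{eq:ice}
Q_j(H_j,A_j)=E(T_{j+1}\mid H_j,A_j),\qquad
T_j=\eta_jQ_j(H_j,1)+(1-\eta_j)Q_j(H_j,A_j).
\end{equation}
We take \eqref{eq:ice} as the definition of the target; see \cite{Wen2023} for its causal interpretation. The cumulative weights
\[
W_j=\prod_{i=0}^j\Big(1-\eta_i+\eta_i\frac{A_i}{\pi_i}\Big),\qquad W_{-1}=1,
\]
form a martingale with mean one. If they are bounded by $B$, the inverse probability weighted estimator $\Pn(W_{J-1}Y_J)$ has variance at most $B/n$. The EIF in Theorem 2 of \cite{Wen2023} rearranges to
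\[
W_{J-1}Y_J-\sum_{j=0}^{J-1}(W_j-W_{j-1})Q_j(H_j,1)-\psi .
\]
The first term and the martingale sum each have second moment at most $B$, so the nonparametric efficiency bound is at most $4B$.

\section{Limits of model double robustness when the weights are bounded}

Fix $B>1$, $\Lambda\ge1$ and an integer $m\ge1$. Let $\varphi=(\varphi_j)$ be known maps from histories into the unit ball of a separable Hilbert space $\mathbb H$. We consider laws that satisfy the following almost surely.
\begin{enumerate}[label=(C\arabic*)]
\item \textsl{Bounded weights:} $\pi_j>0$ at every visit, and $W_j\le B$ for all $j$.
\item \textsl{Correct outcome model:} for some $\beta$ with $\|\beta\|\le\Lambda$, $Q_j(H_j,1)=\langle\beta,\varphi_j(H_j)\rangle$ at every visit.
\item \textsl{Number of treatments:} an individual is treated at no more than $m$ visits.
\end{enumerate}
Condition (C3) is vacuous when $m=J$. The minimax risk is
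\[
\R_n(J,m)=\sup_{\varphi}\ \inf_{\hat\psi}\ \sup_{P}\ E_P|\hat\psi-\psi|,
\]
where $P$ ranges over the laws satisfying (C1)--(C3), and the first supremum includes the choice of covariate space. The estimator may use $\varphi$, $\delta$, $B$, $\Lambda$ and $m$.

Condition (C2) covers logistic models. Suppose $Q_j(H_j,1)=\expit\{\theta^Tx_j(H_j)\}$ with $\theta$ and $x_j$ in $(-b,b)^d$. The functions $\theta\mapsto\expit\{\theta^Tx_j(H_j)\}$ are uniformly bounded in the Sobolev space of order $d$ on this cube. Point evaluations are uniformly bounded linear functionals on that space. After rescaling, (C2) therefore holds with $\Lambda$ depending only on $(d,b)$. If each interval has its own coefficients, as in \cite{Wen2023}, a direct sum multiplies $\Lambda$ by $\sqrt J$. Conversely, all our lower bounds are proved within a pooled logistic model for the whole of $Q_j$, with $d=b=2$.

\subsection{A bounded number of treatments}

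\begin{theorem}\label{thm:m}
Let $\rho_1(n)=n^{-1/2}$, $\rho_2(n)=(\log n/n)^{1/2}$ and $\rho_m(n)=n^{-1/m}$ for $m\ge3$. There are $c,C>0$, depending only on $(\delta,B,m)$, such that for all $n\ge2$,
\[
\R_n(J,m)\le C\Lambda\rho_m(n)\quad\text{for every }J,\qquad
\R_n(J,m)\ge c\rho_m(n)\quad\text{if }J\ge C\log n .
\]
\end{theorem}

All upper bounds are proved in Appendix A and all lower bounds in Appendix B. The idea behind the exponent is as follows. After $k$ untreated visits the weight is $\delta^k$, so (C1) permits a propensity score of order $\delta^k$. Mix individuals who have this score with a fraction of order $\delta^k$ who are treated with certainty. The two types are then comparably common among the treated. The second type still has weight $\delta^k$, so the step can be repeated. We arrange that the outcome model cannot tell the types apart and that the evidence about an effect of size $\delta^k$ appears only after $m$ repetitions. That event has probability of order $\delta^{km}$, and is likely to be missed when $\delta^{km}$ is small compared with $1/n$.

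\begin{example}
Suppose treatment is sustained once initiated. After initiation $\pi_j=1$ and the shift has no effect, so we may set $L_j^*=0$ and take $m=1$. A correct pooled outcome model then gives a root-$n$ rate uniformly in the length of follow-up.
\end{example}

\begin{example}
Suppose $A_j$ records the start of a short course of prophylaxis, and an individual may take up to three courses. For long follow-up the minimax rate is $n^{-1/3}$, even if $\delta=0.95$ and no weight exceeds $1.01$. The values of $\delta$ and $B$ affect only the constants.
\end{example}

\subsection{An unrestricted number of treatments}

Let $\bar\Phi$ be the upper tail of the standard normal distribution, and let $\tau^2=\delta\eta(\delta^3+\eta^3)/3$.

\begin{theorem}\label{thm:J}
Fix $\delta\in(0,1)$ and $B>1$, and allow $1\le\Lambda\le e^J$. There is $c_0=c_0(\delta,B)>0$ for which the following hold.
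\begin{enumerate}[label=(\alph*)]
\item If $J\to\infty$ and $\log n/\log(1/\delta)=\tfrac12\delta\eta J^2+\{z+o(1)\}\tau J^{3/2}$ for some $z\in\mathbb R$, then
\[
c_0\bar\Phi(z)\le\liminf\R_n(J,J)\le\limsup\R_n(J,J)\le\bar\Phi(z).
\]
Hence, for fixed $\alpha\in(0,c_0)$, the least $n$ with $\R_n(J,J)\le\alpha$ satisfies
\[
\log n=\tfrac12\,\delta(1-\delta)\log(1/\delta)\,J^2+O(J^{3/2}).
\]
\item For each $J\ge2$, the lower and upper limits of $n\R_n(J,J)^2$ as $n\to\infty$ both equal $\delta^{-J^2/4}e^{O(J\log J)}$, with implied constants depending only on $(\delta,B)$.
\end{enumerate}
\end{theorem}

The quadratic term counts pairs of visits at which the intervention first leaves treatment alone and later forces it. Each such pair can make the relevant history rarer by a factor $\delta$. There are typically about $\delta\eta J^2/2$ pairs, and never more than $J^2/4$. The coefficient in (a) is not monotone in the strength of the intervention: it is largest near $\delta=0.24$.

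Part (b) is compatible with an efficiency bound of at most $4B$. That bound is a local quantity, and (C1)--(C3) do not allow the treatment process to be learned uniformly.

\subsection{Propensity scores bounded away from zero}

The laws behind Theorems \ref{thm:m} and \ref{thm:J} have very small propensity scores after many untreated visits. Excluding such scores removes the quadratic term, but does not make the sample size polynomial.

\begin{theorem}\label{thm:eps}
Fix $\delta,\varepsilon\in(0,1)$ and $B>1$. Let $\R_n^\varepsilon(J)$ be $\R_n(J,J)$ under the further condition that $\pi_j\ge\varepsilon$ at every visit. There are $c,C>0$, depending only on $(\delta,\varepsilon,B)$, such that $\R_n^\varepsilon(J)\le\Lambda C^J/\sqrt n$ for all $n$ and $J$, and $\R_n^\varepsilon(J)\ge c$ whenever $J\ge C$ and $n\le e^{cJ}$.
\end{theorem}

\section{Estimators that attain the bounds}\label{sec:est}

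\subsection{A balancing estimator}

Let $K$ be an individual's number of visits and let $D_t=1\{K\ge t\}$. Write $A_{(t)}$, $\pi_{(t)}$ and $\varphi_{(t)}$ for values at the $t$th visit. Terms multiplied by $D_t$ are zero if there is no such visit.

A \textsl{pattern} is a set $F=\{t_1<\cdots<t_i\}\subseteq\{1,\ldots,J\}$ with $1\le i\le m$. It stands for the first $i$ visits at which treatment is forced. Define
\begin{gather*}
t(F)=t_i,\qquad F^-=F\setminus\{t_i\},\qquad \nu(F)=\eta^i\delta^{t_i-i},\\
I(F)=\sum_{l=1}^i(t_l-l),\qquad b_F=(B/\eta)^i\delta^{-I(F)},
\end{gather*}
with $t(\emptyset)=0$ and $\nu(\emptyset)=1$. Let $\T$ be a nonempty set of patterns such that $F^-\in\T\cup\{\emptyset\}$ for all $F\in\T$. Let $\partial\T$ be the set of patterns $F\notin\T$ with $F^-\in\T\cup\{\emptyset\}$. Put
\[
S_0=\sum_{F\in\T}b_F,\qquad S_2=\sum_{F\in\T}\nu(F)^2b_F,\qquad \kappa^2=2^mS_2/S_0,
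\]
and let $(e_F)$ be the standard basis of $\mathbb R^{\T}$.

\begin{algo}\label{alg}
\leavevmode
\begin{enumerate}
\item Set $\omega^\emptyset=1$ for all individuals, and $Z_0=0\in\mathbb H\oplus\mathbb R^{\T}$.
\item For $t=1,\ldots,J$, and each $F\in\T$ with $t(F)=t$, give each individual the weight $\omega^F=\omega^{F^-}D_tA_{(t)}\gamma^F$. Choose the individual multipliers $\gamma^F\in[0,(B/\eta)\delta^{-(t-|F|)}]$ jointly to minimize the norm of
\[
Z_t=Z_{t-1}+\sum_{F\in\T:\,t(F)=t}\Pn\Big[(\omega^F-\omega^{F^-}D_t)\big(\nu(F)\varphi_{(t)},\,\kappa e_F\big)\Big].
\]
Break ties by taking the multipliers of least Euclidean norm.
\item Return $\hat\psi=\sum_{F\in\T\cup\{\emptyset\}}\nu(F)\,\Pn\big(\omega^F\delta^{K-t(F)}Y_J\big)$.
\end{enumerate}
\end{algo}

Each step is a convex quadratic program. No treatment model is fitted.

\begin{proposition}\label{prop}
Under (C1)--(C3), with $\mu=(1+\sqrt{2mS_0/n})^2$,
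\[
E|\hat\psi-\psi|\le\frac1{\sqrt n}+3\Lambda\sqrt{\frac{2^m\mu S_2}{n}}+\mu\sum_{F\in\partial\T}\nu(F).
\]
\end{proposition}

Appendix A gives the choices of $\T$ that yield the three theorems.

\subsection{A doubly robust version}

Let $\tilde\pi$ be a prespecified working treatment process, positive at visits, whose weights $\tilde W_j$ are bounded by $B$. Put
\[
\tilde\psi=\Pn(\tilde W_{J-1}Y_J),\qquad
\Delta=\Lambda\Big\|\Pn\sum_j(\tilde W_j-\tilde W_{j-1})\varphi_j(H_j)\Big\|,
\]
and let $\hat\psi_{DR}$ be the point of $[\tilde\psi-\Delta,\tilde\psi+\Delta]$ nearest to $\hat\psi$.

\begin{corollary}\label{cor}
If $\tilde\pi=\pi$, then $E|\hat\psi_{DR}-\psi|\le(1+\Lambda)\sqrt{B/n}$, whether or not (C2) holds. If (C1)--(C3) hold, then $E|\hat\psi_{DR}-\psi|\le E|\hat\psi-\psi|+(1+mB)/\sqrt n$, whether or not $\tilde\pi=\pi$.
\end{corollary}

Thus $\hat\psi_{DR}$ attains the upper bounds in all three theorems and keeps the root-$n$ rate when the working treatment process is correct.

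\section{Discussion}

For the multiplicative shift, the two halves of model double robustness can require very different sample sizes. Bounded weights make a known treatment process sufficient for root-$n$ estimation uniformly in $J$. Within the classes (C1)--(C3), a correct outcome model gives the same guarantee only when $m=1$. This includes sustained initiation of PrEP but not repeated courses. Our results do not conflict with the consistency theorem of \cite{Wen2023}. They show how far it can be made uniform.

The bounds are worst-case statements. The least favourable regressors may depend on $n$ and $J$, and we impose no condition on their design matrices. Smoothness of the treatment process or well-conditioned designs could give smaller risks. Irregular propensity scores are, however, needed only to defeat all estimators at once. The proof of Lemma \ref{lem:two} shows that an estimator that ignores one binary time-varying covariate already has the stated error at one of two laws with discrete covariates. For Theorems \ref{thm:m} and \ref{thm:J}, this includes the weighted iterated conditional expectation estimator of \cite{Wen2023} with correct outcome models and treatment models that omit that covariate.

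We have not treated the endpoints $\delta\in\{0,1\}$ or censoring, and we have not determined the best constant $c_0$ in Theorem \ref{thm:J} or the exact exponent in Theorem \ref{thm:eps}.

\appendix

\section{Proofs of the upper bounds}

\subsection{A pseudo-outcome}

For $1\le t\le K$, let $u_t$ be the value of $Q_j(H_j,1)$ at the $t$th visit. For $0\le t\le K$ define
\begin{equation}\label{eq:G}
G_t=\delta^{K-t}Y_J+\sum_{t'=t+1}^K\eta\delta^{t'-t-1}u_{t'}\ \in[0,1].
\end{equation}
Set $\Gamma_J=Y_J$ and $\Gamma_j=\eta_jQ_j(H_j,1)+(1-\eta_j)\Gamma_{j+1}$. Backward induction in \eqref{eq:ice} gives $E(\Gamma_{j+1}\mid H_j,A_j)=Q_j(H_j,A_j)$ and $E(\Gamma_0)=\psi$. Now $G_0=\Gamma_0$, and $G_t=\Gamma_{j+1}$ when the $t$th visit is interval $j$. Hence
\begin{equation}\label{eq:mean}
E(G_0)=\psi,\qquad E(G_t-u_t\mid\text{history at the $t$th visit},\,A_{(t)}=1)=0 .
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

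Let $\mathcal G_t$ be generated by every individual's history just before treatment at their $t$th visit, using the whole record if $K<t$. Let $\mathcal A_t$ also include the treatments at those visits. Then $\mathcal A_{t-1}\subseteq\mathcal G_t\subseteq\mathcal A_t$, and individuals are conditionally independent given any of these $\sigma$-fields. Both $Z_t$ and the weights $\omega^F$ with $t(F)=t$ are $\mathcal A_t$-measurable.

By construction $0\le\omega^F\le b_F$, and $\omega^F>0$ only for individuals treated at every visit in $F$. By (C3), each individual has at most $2^m$ nonzero weights. Let $\mu_0=\max_{F\in\T\cup\{\emptyset\}}E\,\Pn\omega^F$, which is finite and at least one.

\textsl{Step 1: the true inverse propensity scores are feasible.} A treated visit multiplies $W$ by at least one, and an untreated visit multiplies it by $\delta$. Let $t=t(F)$. If $\omega^{F^-}D_t>0$, at most $t-|F|$ earlier visits were untreated, so the true weight before visit $t$ is at least $\delta^{t-|F|}$. Treatment at that visit has positive probability, and so (C1) gives $\delta^{t-|F|}\eta/\pi_{(t)}\le B$. Thus $\gamma^F=1/\pi_{(t)}$ is feasible for these individuals, and
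\begin{equation}\label{eq:cap}
(\omega^{F^-})^2D_t/\pi_{(t)}\le b_F\,\omega^{F^-}.
\end{equation}

\textsl{Step 2: balance.} With this feasible choice at step $t$, the increment $Z_t-Z_{t-1}$ would be the sample average of
\[
D_t\Big(\frac{A_{(t)}}{\pi_{(t)}}-1\Big)\sum_{F\in\T:\,t(F)=t}\omega^{F^-}\big(\nu(F)\varphi_{(t)},\kappa e_F\big).
\]
Given $\mathcal G_t$, these vectors are independent with mean zero. By Cauchy--Schwarz and \eqref{eq:cap}, each has conditional mean square norm at most $\sum_{t(F)=t}\{2^m\nu(F)^2+\kappa^2\}b_F\omega^{F^-}$. The algorithm does at least as well as this choice, so
\[
E\|Z_t\|^2\le E\|Z_{t-1}\|^2+\frac{\mu_0}{n}\sum_{F\in\T:\,t(F)=t}\{2^m\nu(F)^2+\kappa^2\}b_F .
\]
Summing over $t$ gives
\begin{equation}\label{eq:Z}
E\|Z_J\|^2\le 2^{m+1}\mu_0S_2/n .
\end{equation}

\textsl{Step 3: total weight.} Let $x_F=\Pn(\omega^F-\omega^{F^-}D_{t(F)})$. The $e_F$ coordinate of $Z_J$ is $\kappa x_F$, so \eqref{eq:Z} gives $E\sum_Fx_F^2\le2\mu_0S_0/n$. Iterating $\Pn\omega^F\le\Pn\omega^{F^-}+x_F$ at most $m$ times gives $\Pn\omega^F\le1+(m\sum_{F'}x_{F'}^2)^{1/2}$. Therefore $\mu_0\le1+\sqrt{2m\mu_0S_0/n}$. Dividing by $\sqrt{\mu_0}\ge1$ shows that $\mu_0\le\mu$.

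\textsl{Step 4: the error.} Substitute \eqref{eq:G} for $\delta^{K-t(F)}Y_J$ in $\hat\psi$, and use $\nu(F)\eta\delta^{t'-t(F)-1}=\nu(F\cup\{t'\})$. Writing $t=t(F)$ in each summand, we obtain
\begin{align*}
\hat\psi-\psi={}&(\Pn G_0-\psi)+\sum_{F\in\T}\nu(F)\Pn\{\omega^F(G_t-u_t)\}\\
&+\sum_{F\in\T}\nu(F)\Pn\{(\omega^F-\omega^{F^-}D_t)u_t\}-\sum_{F\in\partial\T}\nu(F)\Pn(\omega^{F^-}D_tu_t).
\end{align*}
Sets of size $m+1$ do not appear. Indeed, after $m$ treated visits there is almost surely no further visit, since treatment there would have positive probability and violate (C3).

The first term has mean absolute value at most $n^{-1/2}$. In the second term, summands belonging to different individuals are orthogonal. To see this for visit numbers $t\le t'$, condition on $\mathcal A_{t'}$ and on the whole record of the individual with index $t$, and apply \eqref{eq:mean} to the other individual. The second moment of this term is therefore at most
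\[
\frac1nE\,\Pn\Big\{\sum_{F\in\T}\nu(F)\omega^F\Big\}^2\le\frac{2^m\mu S_2}{n}.
\]
By (C2), the third term is at most $\Lambda\|Z_J\|$ in absolute value. The fourth has mean absolute value at most $\mu\sum_{\partial\T}\nu(F)$. The result follows from \eqref{eq:Z} and $1+\sqrt2\Lambda\le3\Lambda$. \qed

\subsection{Upper bound in Theorem \ref{thm:m}}

For a pattern of size $i$, let $k=t_1-1$ and $k'=t_i-i-k$. At most $m(k'+1)^m$ patterns have a given $(k,k')$. They satisfy $\nu(F)\le\delta^{k+k'}$ and $b_F\le C\delta^{-mk-(m-1)k'}$. Take
\[
\T=\{F:\delta^{-mk}\le n_{k'}\},\qquad n_{k'}=n\delta^{(m-1/2)k'} .
\]
This set contains $\{1\}$ and has the required closure property. Summing geometric series in $k$ gives
\begin{gather*}
S_0\le Cn\sum_{k'\ge0}(k'+1)^m\delta^{k'/2}\le Cn,\\
\sum_{F\in\partial\T}\nu(F)\le C\sum_{k'\ge0}(k'+1)^m\delta^{k'}n_{k'}^{-1/m}
=Cn^{-1/m}\sum_{k'\ge0}(k'+1)^m\delta^{k'/(2m)}\le Cn^{-1/m}.
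\end{gather*}
In particular $\mu\le C$. Also
\[
S_2\le C\sum_{k'\ge0}(k'+1)^m\delta^{-(m-3)k'}\sum_{k:\,\delta^{-mk}\le n_{k'}}\delta^{-(m-2)k}.
\]
This is at most $C$ for $m=1$ and $C\log n$ for $m=2$. For $m\ge3$ the inner sum is at most $Cn_{k'}^{1-2/m}$, so
\[
S_2\le Cn^{1-2/m}\sum_{k'\ge0}(k'+1)^m\delta^{(1/2+1/m)k'}\le Cn^{1-2/m}.
\]
Proposition \ref{prop} now gives the bound. \qed

\subsection{Upper bounds in Theorems \ref{thm:J} and \ref{thm:eps}}\label{sec:clt}

Let $f_1,f_2,\ldots$ be independent Bernoulli$(\eta)$ variables, and put $I_J=\sum_{1\le t<t'\le J}(1-f_t)f_{t'}$. Then
\[
I_J=\delta\eta\binom J2+\sum_{t=1}^J\{\delta(t-1)-\eta(J-t)\}(f_t-\eta)-\sum_{t<t'}(f_t-\eta)(f_{t'}-\eta).
\]
The last sum has variance $O(J^2)$. The linear sum has terms of size $O(J)$ and variance asymptotic to $\delta\eta J^3\int_0^1(y-\eta)^2dy=\tau^2J^3$. By Lindeberg's theorem,
\begin{equation}\label{eq:clt}
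\frac{I_J-\delta\eta J^2/2}{\tau J^{3/2}}\ \Longrightarrow\ N(0,1).
\end{equation}
The same limit holds conditionally on any fixed number of the $f_t$, since changing them alters $I_J$ by $O(J)$.

For Theorem \ref{thm:J}(a), take $m=J$ and $\T=\{F:I(F)\le x\}$, where $x=\log n/\log(1/\delta)-J^{5/4}$. Now $\nu(F)$ is the probability that the first $|F|$ successes occur exactly at $F$. Thus $\sum_{\partial\T}\nu(F)=\Pr(I_J>x)\to\bar\Phi(z)$. Moreover $S_2\le S_0\le n(2B/\eta)^J\delta^{J^{5/4}}$. Hence $\mu\to1$ and the first two terms in Proposition \ref{prop} tend to zero.

For Theorem \ref{thm:J}(b), let $\T$ contain all patterns. Then $\partial\T$ is empty. Since $I(F)\le|F|(J-|F|)\le J^2/4$, we have $S_2\le S_0\le(2B/\eta)^J\delta^{-J^2/4}$, which gives the bound.

For Theorem \ref{thm:eps}, use all patterns, restrict the multipliers to $[0,1/\varepsilon]$ instead, and set $b_F=\varepsilon^{-|F|}$. Step 1 is then immediate and the other steps are unchanged, with $S_2\le S_0\le(2/\varepsilon)^J$. If $n\ge2J(2/\varepsilon)^J$, then $\mu\le4$ and the bound follows. For smaller $n$ it holds because the minimax risk is at most one. \qed

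\subsection{Proof of Corollary \ref{cor}}

If $\tilde\pi=\pi$, orthogonality of martingale increments gives $E\Delta^2\le\Lambda^2B/n$. The first claim follows from $|\hat\psi_{DR}-\psi|\le|\tilde\psi-\psi|+\Delta$.

For the second, let $w_t$ be the working weight after the $t$th visit, with $w_0=1$. Let $a_t=w_t-\delta w_{t-1}$, which lies in $[0,B]$ and vanishes unless $A_{(t)}=1$. Since $G_{t-1}=\eta u_t+\delta G_t$, summing $w_tG_t-w_{t-1}G_{t-1}$ gives
\[
\tilde W_{J-1}Y_J=G_0+\sum_{t\le K}a_t(G_t-u_t)+\sum_{t\le K}(w_t-w_{t-1})u_t .
\]
The first sum has mean zero by \eqref{eq:mean}, and absolute value at most $mB$. By (C2), the sample average of the second sum is at most $\Delta$ in absolute value. So the expected distance from $\psi$ to $[\tilde\psi-\Delta,\tilde\psi+\Delta]$ is at most $(1+mB)/\sqrt n$. Projection onto an interval is $1$-Lipschitz, which completes the proof. \qed

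\section{Proofs of the lower bounds}

\subsection{A common construction}

We build pairs of laws $P_\sigma$, $\sigma=\pm1$, of the following form. Everyone survives to interval $J-1$, and $A_j=0$ outside visits. At some visits $L_j$ contains a newly drawn binary \textsl{type}. The rest of the record is called \textsl{visible}. Given the past, the distribution of a new type depends only on the visible past.

After a visit, an individual may receive a \textsl{label} $X\in\{-1,1\}$. The label is recorded in subsequent covariates as $X_j=X$; before that, $X_j=0$. A labelled individual has no further visits, discloses nothing further, and has $Y_J\sim\text{Ber}(1/2+X/4)$. An individual who is never labelled has $Y_J\sim\text{Ber}(1/2+\sigma\xi/4)$, where $\xi\in[0,1]$ is a function of the visible history. We set $\xi=0$ for labelled individuals. The sign $\sigma$ affects only this last draw and the conditional means of the labels.

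\begin{lemma}\label{lem:two}
Suppose that both laws satisfy (C1) and (C3), and that:
\begin{enumerate}[label=(\roman*)]
\item given the visible past and the fact of being labelled, the label has mean zero;
\item $Q_j=1/2+(\sigma v_j+X_j)/4$, where $v_j\in[0,1]$ is a function of the visible history and $A_j$ that does not depend on $\sigma$ and vanishes after labelling;
\item $nE(\xi^2)\le1/4$.
\end{enumerate}
Write $\psi(P_\sigma)=1/2+\sigma V/4$. Then $\R_n(J,m)\ge V/8$. If both laws have $\pi_j\ge\varepsilon$ at visits, then also $\R_n^\varepsilon(J)\ge V/8$.
\end{lemma}

\begin{proof}
Condition (C2) holds with $\varphi_j=(1,v_j,X_j)/\sqrt2$, evaluated at $A_j=1$, and $\beta=\sqrt2(1/2,\sigma/4,1/4)$. We also have
\[
Q_j=\expit\{\sigma\logit(1/2+v_j/4)+X_j\log3\},
\]
which is the two-parameter logistic model mentioned in Section 4.

By (i), the two visible laws differ only in the final draw for unlabelled individuals. Bounding the Bernoulli Kullback--Leibler divergence by the $\chi^2$ divergence shows that their divergence is at most $\frac43E(\xi^2)$. By (iii) and Pinsker's inequality, the visible samples are within total variation distance $1/2$. The targets differ by $V/2$. For any estimator based on the visible sample, the two risks therefore sum to at least $V/4$.

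It remains to hide the types from all estimators. Generate the type at interval $j$ by comparing a uniform variable $U_j$ with its conditional probability. Replace the type in $L_j$ by an independent marker $M_j$, uniform on $[0,1)$, and put
\[
U_j=(qM_j+\vartheta_{j,\lfloor qM_j\rfloor})\bmod1 ,
\]
where $q$ is a positive integer and $\vartheta$ is a fixed array. For every $\vartheta$, the variable $U_j$ is uniform and independent of the past, and the type is a function of $H_j$. The markers act on later variables only through the types. Thus $\pi_j$, $W_j$, $Q_j$ and $\psi$ are unchanged, and the new law belongs to the model.

Now give the entries of $\vartheta$ independent uniform priors. With probability at least $1-Jn^2/q$, no two individuals share a value of $\lfloor qM_j\rfloor$ at any $j$. Given markers with this property, all the $U_j$ in the sample are independent and uniform. So the mixture law of the sample is within total variation $Jn^2/q$ of the law of the visible sample together with independent markers. Apply the two-point bound to the two mixtures and let $q\to\infty$.
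\end{proof}

Throughout, let $p_0=\eta/(B-\delta)\in(0,1)$.

\subsection{The laws for Theorems \ref{thm:m} and \ref{thm:J}}

An unlabelled individual has a visit in every interval until treated $m$ times. Let $s$ be the binary string of treatments so far, with $k$ zeros and $i$ ones. Call $s$ \textsl{final} if $i=m$ or $k+i=J$. For final $s$ put $V(s)=\xi(s)$, where $\xi$ is chosen below. For other $s$ put
\[
p=p_0\delta^k,\qquad \gamma=(i+2)^{-2},\qquad h=\frac{p}{p+\gamma},\qquad v=\frac{1-\gamma}{1+\gamma}V(s1),
\]
and define
\begin{equation}\label{eq:V}
V(s)=\{1-\delta(1-h)(1-p)\}\,v+\delta(1-h)(1-p)\,V(s0).
\end{equation}
All these values lie in $[0,1]$. At the visit following $s$, draw a new type.
\begin{itemize}
\item With probability $1-h$ the type is \textsl{low} and the propensity score is $p$. If treated, the individual receives a label with mean $\sigma v$. Otherwise the individual continues from $s0$.
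\item With probability $h$ the type is \textsl{high} and the propensity score is $1$. With probability $\gamma$ the individual then receives a label with mean $-\sigma v$, and otherwise continues from $s1$.
\end{itemize}

An unlabelled individual at $s$ has weight $\delta^k$. Treatment of a high type leaves this unchanged. Treatment of a low type gives the final weight $\delta^k(\delta+\eta/p)=\delta^{k+1}+B-\delta\le B$. So (C1) and (C3) hold. Since $(1-h)p=h\gamma$, the two types contribute equally many labels, with opposite means. This is (i).

We check (ii) by backward induction, on the scale $4\sigma(Q-1/2)$. The induction hypothesis is that $V(s')$ is the conditional mean, on this scale, of the next $T_j$ after reaching $s'$. An untreated individual has value $V(s0)$. A treated low type has value $v$, and a treated high type has value $-\gamma v+(1-\gamma)V(s1)=v$. So $Q_j$ does not depend on the type. Averaging $T_j$ in \eqref{eq:ice} over the new type and the treatment gives \eqref{eq:V}. This proves (ii), with $V=V(\emptyset)$.

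Let $\Pi(s)$ be the product along $s$ of $(1-\gamma)/(1+\gamma)$ for each one and $(1-p)/(1+p/\gamma)$ for each zero. The coefficient of $v$ in \eqref{eq:V} is at least $\eta$, so
\begin{equation}\label{eq:sep}
V\ge\sum_{s\text{ final}}\eta^{i}\delta^{k}\,\Pi(s)\,\xi(s).
\end{equation}
Let $I(s)$ be the number of pairs in $s$ consisting of a zero followed later by a one. A step from $s$ to $s1$ without labelling has probability at most $h\le\delta^k(i+2)^2$. Hence
\begin{equation}\label{eq:rare}
E(\xi^2)\le\sum_{s\text{ final}}\{(i+1)!\}^2\,\delta^{I(s)}\,\xi(s)^2 .
\end{equation}
For strings of the form $0^k1^i$ we have $I=ki$ and
\[
\Pi(0^k1^i)\ge\Pi_0:=\prod_{l\ge0}\frac{1-p_0\delta^l}{1+4p_0\delta^l}\ \prod_{l\ge2}\frac{1-l^{-2}}{1+l^{-2}}>0 .
\]
In what follows, $\xi$ is zero wherever it is not specified.

\subsection{Lower bound in Theorem \ref{thm:m}}

For $m=1$, take $\xi(1)=1/(2\sqrt n)$. Then (iii) holds and $V\ge\eta\Pi_0/(2\sqrt n)$.

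For $m=2$, let $k_*=\lceil\log n/\{2\log(1/\delta)\}\rceil$. For $0\le k<k_*$ take $\xi(0^k11)=\delta^{-k}/(12\sqrt{nk_*})$, which is at most one. Then \eqref{eq:rare} gives (iii), and \eqref{eq:sep} gives $V\ge\eta^2\Pi_0\sqrt{k_*/n}/12$.

For $m\ge3$, let $k$ be the least integer with $n\{(m+1)!\}^2\delta^{km}\le1/4$, and take $\xi(0^k1^m)=1$. Then (iii) holds and $V\ge\eta^m\Pi_0\delta^k\ge cn^{-1/m}$.

All these strings have length at most $C\log n$, so Lemma \ref{lem:two} applies. \qed

\subsection{Lower bounds in Theorem \ref{thm:J}}

Take $m=J$. For (a), let $\xi(s)=1\{I(s)\ge x\}$ with $x=\log n/\log(1/\delta)+J^{5/4}$. By \eqref{eq:rare},
\[
nE(\xi^2)\le2^J\{(J+1)!\}^2\delta^{J^{5/4}}\to0 .
\]
With the Bernoulli variables of Section \ref{sec:clt}, the products $\Pi(f_1\cdots f_J)$ decrease to a limit $\Pi_\infty$. Almost surely, the number of ones before the $k$th zero is $O(k)$. The values of $p/\gamma$ at the zeros are therefore summable, and $\Pi_\infty>0$ almost surely. By \eqref{eq:sep},
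\[
V\ge E[\Pi_\infty1\{I_J\ge x\}]\longrightarrow E(\Pi_\infty)\,\bar\Phi(z).
\]
To justify the limit, approximate $\Pi_\infty$ in $L^1$ by a finite product and use the conditional form of \eqref{eq:clt}. Lemma \ref{lem:two} gives the lower bound with $c_0=E(\Pi_\infty)/8$.

For the sample size statement, choose $z_1<z_2$ with $c_0\bar\Phi(z_1)>\alpha>\bar\Phi(z_2)$, and use the fact that $\R_n$ is nonincreasing in $n$.

For (b), let $k=\lfloor J/2\rfloor$ and
\[
\xi(0^k1^{J-k})=\frac{\delta^{-k(J-k)/2}}{2\sqrt n\,(J+1)!},
\]
which is at most one for large $n$. Then \eqref{eq:rare} gives (iii), and \eqref{eq:sep} gives $\sqrt n\,V\ge\delta^{-J^2/8}e^{-O(J\log J)}$. \qed

\subsection{Lower bound in Theorem \ref{thm:eps}}

\textsl{Step 1: one block.} Let $r=\delta+\eta/\varepsilon>1$. A block consists of $\ell$ consecutive visits, with a single type drawn at the first. The type is low with probability $h$ and high otherwise. A high type has propensity score $1$. A low type has propensity score $\varepsilon$ up to and including the first untreated visit of the block, and $1$ afterwards.

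The \textsl{result} $o$ of a block is the type together with the treatments. The block multiplies the weight by a factor $\lambda(o)$. This factor is $1$ for a high type, $r^{k-1}\delta$ for a low type first untreated at visit $k$, and $r^\ell$ for a low type who is always treated.

Define an auxiliary distribution $g$ on results as follows. Given the treatments $y$ so far in the block, leave the next visit untreated with probability $\delta\Pr(A=0\mid y)$, where $\Pr$ averages over the type. At the end, draw the type from its conditional distribution given all $\ell$ treatments. Each possible result has positive probability under $g$. As $h\to0$ with $\ell$ fixed,
\[
E_g\log\lambda=h\Big[\delta\sum_{k=1}^\ell\varepsilon^{k-1}(1-\varepsilon)\{(k-1)\log r+\log\delta\}+\varepsilon^\ell\ell\log r\Big]+O(h^2).
\]
As $\ell\to\infty$, the bracket tends to $\delta\{\varepsilon\log r+(1-\varepsilon)\log\delta\}/(1-\varepsilon)$. This is negative by Jensen's inequality, because $\varepsilon r+(1-\varepsilon)\delta=1$. Fix $\ell$, and then $h$, so that $E_g\log\lambda<0$.

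Let $o_1$ be the result in which the first visit is untreated. Its true probability is $p_1=h(1-\varepsilon)$, whereas $g(o_1)=\delta p_1$.

\textsl{Step 2: the treatment process.} To \textsl{retire} an individual means to end their visits and set $\xi=0$. Begin with $k_0$ visits at propensity score $\pi_*=\max(\varepsilon,p_0)<1$, retiring anyone who is treated. Their weight is at most $\delta+\eta/p_0=B$. The others have weight $\delta^{k_0}$ and enter $N=\lfloor(J-k_0-1)/\ell\rfloor$ successive blocks. The remaining intervals are not visits.

An individual who completes a block unlabelled discloses the type of that block in the next visible covariate. The weight at the start of each block is therefore visible. Retire the individual at that point if it exceeds $Br^{-\ell}$. Then (C1) holds, and $\pi_j\ge\varepsilon$ at all visits.

Let $\xi=a$ if the individual completes all blocks unlabelled and the proportion of results equal to $o_1$ is at most $(1+\delta)p_1/2$. Otherwise let $\xi=0$. The constants $a\in(0,1)$ and $k_0$ are chosen in Step 4. The results of all $N$ blocks can be generated independently in advance, so Hoeffding's inequality gives $E(\xi^2)\le\exp(-N\eta^2p_1^2/2)$.

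\textsl{Step 3: labels.} Let $s$ be a sequence of block results. Put $V(s)=\xi(s)$ if visits end after $s$. Otherwise define $V(s)$ backwards as follows. Let
\[
\zeta=\max_oV(so)-\min_oV(so).
\]
After each visit of the next block, label the individual with probability $\zeta$, independently of the type and the treatments. For a possible treatment string $y$ within the block and a compatible type $U$, set
\[
w(y,U)=\begin{cases}V(so),&|y|=\ell,\ o=(U,y),\\ E\{\eta v(y1)+\delta v(yA)\mid y,U\},&1\le|y|<\ell,\end{cases}
\qquad v(y)=(1-\zeta)E\{w(y,U)\mid y\},
\]
where $A$ is the next treatment. Finally put $V(s)=E\{\eta v(1)+\delta v(A)\}$, where $A$ is the first treatment of the block.

Give a label issued after $y$ the conditional mean
\[
\sigma\,\frac{v(y)-(1-\zeta)w(y,U)}{\zeta}.
\]
No labels are issued if $\zeta=0$. For strings of a given length, all values $w(y,U)$ lie in $(1-\zeta)^{\ell-|y|}[\min_oV(so),\max_oV(so)]$, an interval of length at most $\zeta$. So this mean lies in $[-1,1]$. It averages to zero given $y$, and labelling does not depend on the type, so (i) holds.

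On the scale $4\sigma(Q-1/2)$, the value given $(y,U)$ is the label contribution $v(y)-(1-\zeta)w(y,U)$ plus the continuation $(1-\zeta)w(y,U)$. This equals $v(y)$ for either type, so (ii) holds. Unwinding the recursion gives $0\le V(s)\le a$ and
\begin{equation}\label{eq:block}
V(s)=(1-\zeta)^\ell\sum_og(o)V(so)\ge\sum_og(o)V(so)-\ell a\zeta .
\end{equation}

\textsl{Step 4: separation.} Take $\ell a\le\min_og(o)$. The right side of \eqref{eq:block} equals $\sum_og_s(o)V(so)$, where the distribution $g_s$ is obtained from $g$ by moving mass $\ell a$ from a maximizer of $V(so)$ to a minimizer. Put $g_s=g$ after retirement. Reduce $a$ so that, for some $c_1>0$ and every $s$,
\[
E_{g_s}\log\lambda\le-c_1,\qquad g_s(o_1)\le(1+3\delta)p_1/4 .
\]
Consider the process that draws $N$ successive results from the distributions $g_s$. Iterating \eqref{eq:block} shows that the value at the start of the first block is at least $a$ times the probability that this process has $\xi=a$.

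By Azuma's inequality, the probability that some partial sum of $\log\lambda$ exceeds $x>0$ is at most $\sum_{k\ge1}\exp\{-(x+c_1k)^2/(Ck)\}$. This tends to zero as $x\to\infty$. We can therefore fix $k_0$, independently of $J$, so that retirement has probability at most $1/4$. By Azuma's inequality again, for large $N$ the proportion of results equal to $o_1$ exceeds $(1+\delta)p_1/2$ with probability at most $1/4$.

Each initial visit multiplies the value by $\delta(1-\pi_*)$. Hence $V\ge\{\delta(1-\pi_*)\}^{k_0}a/2$ for all large $J$. By Step 2, (iii) holds for $n\le e^{cJ}$ when $c$ is small and $J$ is large. Lemma \ref{lem:two} completes the proof. \qed

\end{document}
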